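# A LOWER BOUND, VALID FOR ALL DESCENT STEP SIZES, FOR A RANK-ONE INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The potential reduction algorithm of Sturm and Zhang changes one component of the primal-dual scaling per iteration and solves linear programs in $O(n^{1.5}L)$ iterations. It prescribes the component but leaves the step size open. We show that no step size rule can improve this bound by more than a polylogarithmic factor. For large $n$ and polynomially bounded $K$, we construct a linear program and a starting point from which $\Omega(n^{1.5}K/\log^5n)$ iterations are needed to divide the duality gap by $2^K$. This holds for every sequence of steps that does not increase the potential. It also holds if the potential parameter $\sqrt{2n}$ is replaced by any $l\in[\sqrt n,n^{1-\beta}]$, for fixed $\beta>0$, with an instance that depends on $l$. The starting point is not central, but its complementarity products lie within a factor $n^2$ of each other.

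**Key words:** linear programming, interior point method, potential function, lower bound.

## 1. Introduction

Rank-one updates entered the interior point literature with Karmarkar [7], who used them to lower the average cost of an iteration. Mizuno [8] obtained a method with $O(nL)$ iterations of at most $O(n^2)$ operations each, where $n$ is the number of inequalities and $L$ is the input length. Both methods use approximate scalings. Sturm and Zhang [9] showed that the approximation can be avoided. Their algorithm changes one component of the exact primal-dual scaling, chosen by the largest entry of a scaled gradient of the Tanabe-Todd-Ye potential.

The price is a bound of $O(n^{1.5}L)$ iterations. Sturm and Zhang point out this loss relative to Mizuno, and they remark that a line search may give better steps. One may therefore hope to recover the factor $\sqrt n$ by a better step size rule, or by a larger potential parameter $l$.

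Lower bounds are known for several methods that change all components at once. The closest to our subject are those of Bertsimas and Luo [3], who showed that $O(\sqrt nL)$ is tight for several potential reduction algorithms with line searches, and of Todd and Ye [10] for long-step primal-dual methods. Deza, Nematollahi and Terlaky [5] and Allamigeon, Benchimol, Gaubert and Joswig [1] constructed central paths with many turns. These results do not concern the extra cost of changing one scaling component at a time.

We prove that the index rule of [9] can require $\Omega(n^{1.5}/\log^5n)$ iterations per bit of accuracy, over any polynomial number of bits. The steps may overshoot the minimum on the line, and may be chosen with full knowledge of the instance. We only require that they keep the iterate interior and do not increase the potential. The result covers $\sqrt n\le l\le n^{1-\beta}$ and uses a particular noncentral starting point. For $l=\sqrt{2n}$ it matches the upper bound of [9] up to logarithms.

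The construction borrows two devices. One is the repetition of inequalities, as in [5]. The other is the folding by which Ben-Tal and Nemirovski [2] approximate the second-order cone; see Kaibel and Pashkovich [6] for general reflections, and Bondar and Vavasis [4] for the conditioning of that approximation. We use hyperbolic folds to create many inequalities whose scalings never need to change. The index rule overlooks each of them, but together they press the iterate against two other inequalities, and this keeps the useful steps short.

Section 2 recalls the algorithm. The linear programs are constructed in Section 3, and their potential function is computed in Section 4. In Section 5 we show that the iterates are trapped, and derive the lower bound. Section 6 lists what remains open.

## 2. Problem and discussions

Consider

$$(P)\ \min\{c^{\mathrm T}x\mid Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\ge0\},$$

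where $A$ is $m\times n$ of full row rank. A feasible pair $(x,s)$ is *interior* if $x,s>0$. Such a pair is determined by its scaling $d_j=\sqrt{x_j/s_j}$. Put $v_j=\sqrt{x_js_j}$, $D=\mathrm{diag}(d)$ and $V=\mathrm{diag}(v)$, and let $e$ be the all-one vector. Let $P$ be the orthogonal projection onto the kernel of $AD$, and $Q=I-P$. Define

$$G=x^{\mathrm T}s,\qquad \nu=n+l,\qquad \mu=G/\nu,$$

$$\phi=\nu\log G-\sum_j\log(x_js_j)-n\log n,\qquad r=(P-Q)(v/\mu-V^{-1}e).$$

By [9, Sections 3 and 4], changing $d_j$ alone moves the pair along the line

$$D^{-1}x^+=v+\alpha v_jPe_j,\qquad Ds^+=v-\alpha v_jQe_j.$$

On this line $G$ is affine in $\alpha$, the derivative of $\phi$ at $\alpha=0$ is $v_jr_j$, and

$$\alpha=x_j^+/x_j-s_j^+/s_j.\tag{1}$$

**Algorithm SZ($l$).** Start from an interior pair and repeat:

**Step 1.** Select any $j$ with $|r_j|=\|r\|_\infty$.

**Step 2.** Give $d_j$ any value for which the new pair is interior and $\phi^+\le\phi$.

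Algorithm 1 of [9] is the case $l=\sqrt{2n}$, with the further demand that $\phi$ fall by more than $1/(6(n+2))$.

Let $\psi(t)=t-1-\log t\ge0$. Separating the terms that are linear in $\alpha$ gives

$$\phi^+-\phi=\alpha v_jr_j+\sum_i\psi(x_i^+/x_i)+\sum_i\psi(s_i^+/s_i)-\nu\psi(G^+/G).\tag{2}$$

We also have

$$\phi-l\log G=\sum_j\psi(nx_js_j/G).\tag{3}$$

Finally, we use primal and dual estimates of the kind customary in potential reduction, cf. Ye [11]. Define $\tilde x$ and $\tilde s$ by

$$\tilde x_js_j=\mu(1-v_jr_j),\qquad x_j\tilde s_j=\mu(1+v_jr_j).\tag{4}$$

The definition of $r$ gives $Q(D^{-1}\tilde x-v)=0$ and $P(D\tilde s-v)=0$. Hence $\tilde x$ and $\tilde s$ satisfy the equality constraints of (P) and (D). They need not be nonnegative.

For exact line search and $l=\sqrt{2n}$, a lower bound is easy.

**Example 2.1.** Let $A=e_1^{\mathrm T}$, $b=1$, $c=e$, and start from $x=s=e$. Each $d_j$ controls only the product $x_js_j$, and exact line search sets this product to $G^+/\nu$. By induction, $G$ never increases and all products remain at least $G/\nu$. If a run of iterations changes $t\le n/2$ distinct components, its final gap $G'$ satisfies $G'\ge(n-t)G/\nu+tG'/\nu$. Thus $G'/G\ge n/(n+2l)$, and each bit costs $\Omega(n^{1.5})$ iterations.

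This argument fails as soon as steps may overshoot, and its conclusion weakens as $l$ grows. We need an instance that keeps the steps short whatever rule is used.

## 3. A family of linear programs

Fix $\beta\in(0,1/3]$. Let $\sqrt n\le l\le n^{1-\beta}$, and let $K$ be an integer with $1\le K\le n^{1/\beta}$. From now on $n$ is sufficiently large, and all asymptotic estimates are uniform for fixed $\beta$. We write $\tilde o(1)$ for a quantity that is $O(n^{-a})$ for some $a=a(\beta)>0$. It remains $\tilde o(1)$ after multiplication by a power of $\log n$.

A *block* is a system of homogeneous linear inequalities in two variables $X,T$ and some internal variables. Any assignment of the variables, feasible or not, gives a *slack vector* $s$ with *ports* $(X,T)$. We call $x$ a *multiplier vector* with ports $(Y,S)$ if

$$x^{\mathrm T}s=SX+YT\quad\text{for all slack vectors }s.$$

**Lemma 3.1.** *There is $M=\Theta(\log n)$ with the following property. For each integer $N\in[n/3,n]$ there is a block with $M$ "chain" inequalities and $N-M$ identical "bulk" inequalities. For every $p>0$ with $1\le p^2\le2^{K+5}$, it has a slack vector $s(p)>0$ and a multiplier vector $x(p)>0$, both with ports $(p^2,1)$, such that:*

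1. *on the bulk, $x_j(p)$ and $s_j(p)$ are independent of $j$, are proportional to $p$, and have product $2p^2/N$;*
2. *on the chain, $x_j(p)s_j(p)=(1+O(n^{-2}))\,2p^2/N$.*

*The block has $O(\log n)$ variables, which are determined by the slack vector. Its coefficients are rationals of $O(K+\log n)$ bits.*

**Proof:**

Let $\ell_t=(2/3)^t(K+5)$, and let $h$ be the first index with $\ell_h\le n^{-3}$. Positive rationals $\gamma_0,\dots,\gamma_h$ will be chosen below. The internal variables are $X_1,\dots,X_h,\xi$. Put $(X_0,T_0)=(X,T)$ and $T_{t+1}=T_t+(X_t-X_{t+1})/\gamma_t^2$. The chain consists of the pairs

$$X_t-X_{t+1}\ge0,\qquad T_t-X_{t+1}/\gamma_t^2\ge0\qquad(0\le t<h),$$

and the three inequalities

$$X_h/\gamma_h-\xi\ge0,\qquad\gamma_hT_h-\xi\ge0,\qquad\xi\ge0.$$

Thus $M=2h+3$. The bulk consists of further copies of $\xi\ge0$. For all assignments,

$$X_tT_t-X_{t+1}T_{t+1}=(X_t-X_{t+1})(T_t-X_{t+1}/\gamma_t^2).\tag{5}$$

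Given $p$, let $\pi=2p^2/N$ and $(X_0,T_0)=(p^2,1)$. Choose $X_{t+1}$ as the smaller of the two values that make (5) equal to $\pi$. Then both factors in (5) are positive, so are $X_{t+1}$ and $T_{t+1}$, and

$$X_tT_t=R_t^2,\qquad R_t:=p\sqrt{1-2t/N}.$$

Put $\eta_t=\frac12\log(X_t/T_t)$. We have $X_{t+1}+\gamma_t^2T_{t+1}=X_t+\gamma_t^2T_t$ and $X_{t+1}<\gamma_t^2T_{t+1}$. Therefore

$$\eta_{t+1}=\log\gamma_t-\operatorname{arccosh}\Big(\frac{R_t}{R_{t+1}}\cosh(\eta_t-\log\gamma_t)\Big).$$

This is a 1-Lipschitz function of $|\eta_t-\log\gamma_t|$, and the function does not depend on $p$.

As $p$ varies, $\eta_0$ lies in $[0,\ell_0]$. Suppose $\eta_t$ lies in an interval of length $\ell_t$, and choose $\log\gamma_t$ within $\ell_t/6$ of its midpoint. Then $|\eta_t-\log\gamma_t|\le\ell_{t+1}$, so $\eta_{t+1}$ lies in an interval of length $\ell_{t+1}$. Also $|\eta_{t+1}-\eta_t|\le2\ell_t+1$, so $O(K+\log n)$ bits suffice for each $\gamma_t$. At the end,

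$$X_h/\gamma_h=R_h(1+O(n^{-3})),\qquad\gamma_hT_h=R_h(1+O(n^{-3})).$$

Setting $\xi=R_h-\pi/R_h$ completes $s(p)$.

For $x(p)$, give each inequality of a pair the slack of its partner as multiplier. Give the next two inequalities the multipliers $\gamma_hT_h$ and $X_h/\gamma_h$. Their slacks are $(1+O(n^{-2}))\pi/R_h$, so their products are as required.

Distribute the total $\gamma_hT_h+X_h/\gamma_h$ over all copies of $\xi\ge0$, giving $\pi/\xi$ to each bulk copy. Since

$$(\gamma_hT_h+X_h/\gamma_h)\,\xi=(N-2h-2)\pi(1+O(n^{-3})),$$

the chain copy has product $\pi(1+O(n^{-2}))$. Finally, polarizing the quadratic identity (5) and summing over $t$ shows that $x(p)$ is a multiplier vector with ports $(p^2,1)$. □

Subtracting the bulk terms from $x(q)^{\mathrm T}s(p)=p^2+q^2$ yields

$$\sum_{\rm chain}x_j(q)s_j(p)=(p-q)^2+2Mpq/N.\tag{6}$$

The internal variables will not appear again, and subscripts on $X$ and $T$ will now number blocks.

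Set

$$\varepsilon=1/\lceil M^{5/4}\rceil,\qquad k=\lceil\varepsilon^{-3.9}\rceil,\qquad\varrho=1/(\varepsilon\sqrt k).$$

Let $k'$ be the least integer with $k'\ge kl^2/n$ for which $N=(n-k-k'-2)/2$ is an integer. Put $\Lambda=\varepsilon^2N/2$. These choices ensure

$$M\varepsilon=o(1),\quad\varepsilon=o(\varrho),\quad M\varrho^2=o(\varepsilon),\quad l/\Lambda=\tilde o(1),\quad k'/l=\tilde o(1).$$

Let $\sigma=(\varepsilon+\varepsilon^2,-\varepsilon)$ and $\tau=(-\varepsilon,\varepsilon+\varepsilon^2)$. Our problem (D) has variables $X_1,X_2,\theta,z_1,\dots,z_k$, and the internal variables of two blocks. With $Z=\sum z_j$, it minimizes $X_1+X_2+Z$ subject to:

- for $i=1,2$, the block of Lemma 3.1 with ports $X_i$ and $T_i:=1+\tau_i\theta$;
- the *first slow group*, $z_j\ge0$ for $j=1,\dots,k$;
- the *second slow group*, $k'$ copies of $1-\theta\ge0$;
- the two *walls*, $\omega:=Z-\sigma_1X_1-\sigma_2X_2\ge0$ and $\theta\ge0$.

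There are $n$ inequalities and $m=O(\log^5n)$ variables. The slacks determine the variables, so $A$ has full row rank. Chain and wall indices are called *fast*.

Let $\theta'$ and $\omega'$ be the multipliers of $\omega\ge0$ and $\theta\ge0$, respectively. Let $z'_j$ be the multipliers of the second slow group, with sum $Z'$. Comparing coefficients shows what $Ax=b$ means: the multipliers of the first slow group equal $1-\theta'$, and on block $i$ the vector $x$ is a multiplier vector whose ports $(Y_i,S_i)$ satisfy

$$S_i=1+\sigma_i\theta',\qquad\omega'=Z'-\tau_1Y_1-\tau_2Y_2.$$

The gap is

$$G=X_1+X_2+Z+Y_1+Y_2+Z'.\tag{7}$$

These relations are symmetric under the exchange of $(s,X,T,z,\theta,\omega,\sigma,k)$ with $(x,Y,S,z',\theta',\omega',\tau,k')$. We shall often prove only one of two symmetric statements.

## 4. The potential function

Call an interior pair *regular* if, on the bulk of each block $i$, it equals $(x(p_i),s(p_i))$ for some $p_i$ in the range of Lemma 3.1. Apart from the range, this just prescribes the bulk scalings. Write

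$$\pi_i=2p_i^2/N,\qquad\pi_1=(1+\kappa\delta)\pi,\qquad\pi_2=(1-\kappa\delta)\pi,\qquad\kappa=\frac{\varepsilon}{2+\varepsilon},$$

which defines $\pi$ and $\delta$. Then

$$\sum_i\sigma_ip_i^2=\Lambda\pi(1+\delta),\quad\sum_i\tau_ip_i^2=\Lambda\pi(1-\delta),\quad\sum_i\sigma_i\tau_ip_i^2=-2(1+\varepsilon)\Lambda\pi.\tag{8}$$

For $j$ in chain $i$, put $a_j=x_j(p_i)s_j/\pi_i$ and $b_j=s_j(p_i)x_j/\pi_i$. Let $u$ run through the $4M+4$ positive numbers

$$a_j,\quad b_j,\quad\Lambda\theta,\quad\Lambda\theta',\quad\omega/\pi,\quad\omega'/\pi,$$

and define

$$E=\sum\psi(u),\qquad U=M+\sum u.$$

Pairing $s$ with $x(p_i)$ on block $i$ gives

$$X_i=p_i^2-p_i^2(T_i-1)+\pi_i\sum_{\text{chain }i}(a_j-1),\tag{9}$$

and symmetrically for $Y_i$. Substituting in (7) and using (8), we find $G/\pi=(2+\varepsilon^2)N+\Gamma$, where

$$\begin{aligned}\Gamma={}&(1+2\varepsilon+\delta)\Lambda\theta+(1+2\varepsilon-\delta)\Lambda\theta'+(\omega+\omega')/\pi\\&+\sum_i\frac{\pi_i}{\pi}\sum_{\text{chain }i}\big[(1+\sigma_i)(a_j-1)+(1+\tau_i)(b_j-1)\big].\end{aligned}\tag{10}$$

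On chain $i$ we have $x_js_j=(1+O(n^{-2}))\pi_ia_jb_j$. Hence, for a number $C_0$ depending only on the instance,

$$\phi=C_0+(l+k+k')\log\pi-\sum_{\rm slow}\log(x_js_j)+H+\tilde o(1),\tag{11}$$

where

$$H=\nu\log\Big(1+\frac{\Gamma}{(2+\varepsilon^2)N}\Big)-N\log(1-\kappa^2\delta^2)-\sum\log u.$$

The *weights* of the slow indices are $\zeta_j=z_j/(1-\theta')$ and $\zeta'_j=z'_j/(1-\theta)$. They equal $d_j^{-2}$ and $d_j^2$ for the corresponding indices, so a weight changes only when its index is selected. Let $\zeta$ and $\zeta'$ be the total weights of the two groups. Define $\hat\pi$ and $\hat\delta$ by

$$\zeta=\Lambda\hat\pi(1+\hat\delta),\qquad\zeta'=\Lambda\hat\pi(1-\hat\delta).$$

By (8) and (9), the positive numbers $Z$ and $Z'$ equal $\Lambda\pi(1\pm\delta)+O(\pi U)$. Thus, when $U=O(l)$,

$$\hat\pi/\pi=1+O(U/\Lambda),\qquad\hat\delta-\delta=O(U/\Lambda).\tag{12}$$

**Lemma 4.1.** *For a suitable $C_1$ depending only on the instance, let*

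$$\Phi=C_1+(l+k+k')\log\hat\pi-N\log(1-\kappa^2\hat\delta^2)-\sum\log\zeta_j-\sum\log\zeta_j'.$$

*Every regular pair with $U=O(l)$ and $\delta=\tilde o(1)$ satisfies*

$$\phi=\Phi+E+o(E+\varepsilon).$$

**Proof:**

By (10), $\Gamma=4+4\varepsilon+\sum(1+O(\varepsilon))(u-1)$. By the mean value theorem, the first term of $H$ is a constant plus $\sum(1+O(\varepsilon))(u-1)$.

The slow products are $\zeta_j(1-\theta')^2$ and $\zeta'_j(1-\theta)^2$. In (11), replace them by the weights, and replace $\pi,\delta$ by $\hat\pi,\hat\delta$. By (12), the error is $O(l/\Lambda+|\delta|+|\hat\delta|)U=\tilde o(1)U$. Hence

$$\phi=\Phi+E+O\Big(\varepsilon\sum|u-1|\Big)+\tilde o(1)U.$$

Now use $U=O(M+E)$, $\sum|u-1|=O(\sqrt{ME}+E)$ and $M\varepsilon=o(1)$. □

The slow entries of $r$ will be governed by the solution $(\hat f,\hat f')$ of

$$\sigma_i\hat f+\tau_i\hat f'=(2+\varepsilon^2)\Big(1-\frac{2N}{\nu(1\pm\kappa\hat\delta)}\Big),\qquad i=1,2,\tag{13}$$

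with the upper sign for $i=1$. Adding and subtracting the two equations gives

$$\hat f+\hat f'=\frac{2(2+\varepsilon^2)}{\varepsilon^2}\Big(1-\frac{2N/\nu}{1-\kappa^2\hat\delta^2}\Big),\qquad\hat f-\hat f'=\frac{2(2+\varepsilon^2)}{(2+\varepsilon)^2}\cdot\frac{(2N/\nu)\hat\delta}{1-\kappa^2\hat\delta^2}.$$

We record three consequences.

- If $\hat f,\hat f'>0$, then $\hat\delta=O(l/\Lambda)$.
- For $\hat\delta=O(l/\Lambda)$, we have $\hat f+\hat f'=(1+o(1))l/\Lambda$.
- In the same range, the derivatives of $\hat f$ and $\hat f'$ with respect to $\hat\delta$ are $\frac12+o(1)$ and $-\frac12+o(1)$.

Put $B=(\hat f/\sqrt k)/(\hat f'/\sqrt{k'})$. We call a regular pair *good* if

(a) $2\le N\hat\pi/2\le2^{K+4}$;

(b) within each slow group, the weights differ by a factor of at most 2;

(c) $\hat f,\hat f'>0$ and $1/2\le B\le2$;

(d) $E\le\varepsilon$ and $\phi\le\Phi+\varepsilon/2$.

At a good pair every $u$ is $1+O(\sqrt\varepsilon)$, and

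$$\delta=O(l/\Lambda),\quad\mu/\pi_i=1+O(\varepsilon^2),\quad\hat f=\Theta(\sqrt n/\Lambda),\quad\hat f'=\Theta(l/\Lambda).\tag{14}$$

The products $x_js_j$ are $(1+o(1))\pi$ in the blocks and $(1+o(1))\pi/\Lambda$ at the walls. In the slow groups they are $\Theta(\Lambda\pi/k)$ and $\Theta(\Lambda\pi/k')$. In (3), the bulk therefore contributes $O(\varepsilon^4n)$, the fast indices $O(\log n)$, and the slow indices $O(\Lambda)$. Consequently

$$\phi-l\log G=O(\varepsilon^2n).\tag{15}$$

**Lemma 4.2.** *There is a good pair with $N\hat\pi/2=(1+o(1))2^{K+3}$.*

**Proof:**

The function $\hat f/\sqrt k-\hat f'/\sqrt{k'}$ of $\hat\delta$ changes sign on $[-2l/\Lambda,2l/\Lambda]$. Let $\delta^*$ be a zero. There $\hat f,\hat f'>0$ and $B=1$.

Choose $p_1,p_2$ so that $N\pi/2=2^{K+3}$ and $\delta=\delta^*$. Set $\theta=\theta'=1/\Lambda$ and $\omega=\omega'=\pi$. On block $i$, take the slack vector $T_is(p_i/T_i)$ and the multiplier vector $S_ix(p_i/S_i)$. This determines $Z$ and $Z'$, which are positive by (8). Split each equally over its group. The resulting pair is regular.

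Fix a block and write $p=p_i$, $q=p_i/T_i$. Then $a_j=Nx_j(p)s_j(q)/(2pq)$. Let $a_j^*$ be the same expression with $p$ and $q$ exchanged. Since $a_ja_j^*=1+O(n^{-2})$, formula (6) gives

$$\sum_{\rm chain}\big(\psi(a_j)+\psi(a_j^*)\big)=N(p-q)^2/(pq)+O(Mn^{-2})=\tilde o(1).$$

The same applies to the $b_j$, so $E=\tilde o(1)$. Lemma 4.1 now gives (d). Properties (a) and (c) follow from (12), since $M/\Lambda=o(\sqrt n/\Lambda)$. Property (b) holds by construction. □

## 5. Convergence analysis

We show that the algorithm cannot leave the good pairs until the gap has been divided by $2^K$. For one step, let $\Delta$ denote increments, and put

$$\vartheta=\max(|\Delta\theta|,|\Delta\theta'|).$$

Interior pairs have $\theta,\theta'\in(0,1)$, so $\vartheta<1$. The first two lemmas apply to steps of any length.

**Lemma 5.1.** *A step from a good pair to an interior pair, with an index outside block $i$, satisfies*

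$$|\Delta X_i|+|\Delta Y_i|=O(\varepsilon\vartheta p_i^2).$$

*It multiplies the bulk products of block $i$ by $1+O(\varepsilon\vartheta)$.*

**Proof:**

On the block, $t_j:=\Delta x_j/x_j=\Delta s_j/s_j$, because its scalings do not change. Thus

$$W^2:=\sum_{\text{block }i}x_js_jt_j^2=\Delta S_i\Delta X_i+\Delta Y_i\Delta T_i.$$

Here $|\Delta S_i|,|\Delta T_i|\le2\varepsilon\vartheta$. By the Cauchy-Schwarz inequality,

$$\Delta X_i+p_i^2\Delta T_i=\sum_{\text{block }i}x_j(p_i)s_jt_j=O(p_iW).$$

So $\Delta X_i=O(p_iW+\varepsilon\vartheta p_i^2)$, and likewise for $\Delta Y_i$. Substituting in the first identity gives $W=O(\varepsilon\vartheta p_i)$, which proves the first claim. The $t_j$ of the bulk are equal, and $(N-M)\pi_it_j^2\le W^2$. This proves the second. □

**Lemma 5.2.** *A step from a good pair to an interior pair, with a non-bulk index and $\phi^+\le\phi$, ends at a regular pair with $U^+=O(l)$ and $\delta^+=\tilde o(1)$. In particular, $\vartheta=\tilde o(1)$.*

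**Proof:**

Lemma 5.1 applies to at least one block. Its bulk products remain $(1+O(\varepsilon))\pi$, so $G^+\ge G/3$. By (15), it follows that $\phi^+-l\log G^+=O(\varepsilon^2n)$.

Within each block the bulk products are equal. By (3), they are therefore $(1+O(\varepsilon))G^+/n$ in both blocks. Hence $\pi_1^+$, $\pi_2^+$ and $G^+/n$ all equal $(1+O(\varepsilon))\pi$. By (a), the new pair is regular.

Each slow product was at least $\pi$ and is now $O(n\pi)$. Also $H=O(M+\Lambda\delta^2)=O(l)$ at the old pair. Thus (11) and $\phi^+\le\phi$ imply

$$H^+\le O(l+k'\log n)=O(l).$$

We now bound $H$ from below at the new pair, omitting superscripts. Its first term is $(1+O(\varepsilon))\Gamma$, and its second term is at least $(\frac12-o(1))\Lambda\delta^2$. By (10),

$$\Gamma\ge(1-O(\varepsilon))\sum u-\Lambda|\delta(\theta-\theta')|-O(M).$$

Since $\theta,\theta'\in(0,1)$,

$$|\delta(\theta-\theta')|\le\tfrac13\delta^2+\tfrac34(\theta-\theta')^2\le\tfrac13\delta^2+\tfrac34(\theta+\theta').$$

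Together with $\log u\le u/100+O(1)$, these estimates give

$$H\ge U/5+\Lambda\delta^2/7-O(M).$$

Therefore $U^+=O(l)$ and $(\delta^+)^2=O(l/\Lambda)$. □

Next we examine the index rule. The estimates (4) satisfy the linear relations of Section 3, and we mark their components and ports with tildes. Put $f=1-\tilde\theta'$ and $f'=1-\tilde\theta$. By (4), the entries of $r$ in the first and second slow groups satisfy, respectively,

$$v_jr_j=1-fz_j/\mu,\qquad v_jr_j=f'z_j'/\mu-1.\tag{16}$$

**Lemma 5.3.** *Suppose that the index selected at a good pair is not fast. Then:*

1. *$v_jr_j=O(\varrho)$ for every fast $j$;*
2. *$f=(1+o(1))\hat f$ and $f'=(1+o(1))\hat f'$;*
3. *$\tilde X_i=p_i^2(\tilde T_i+\tilde o(1))$ and $\tilde Y_i=p_i^2(\tilde S_i+\tilde o(1))$;*
4. *the selected index is slow and has the largest weight in its group;*
5. *$B\ge2/3$ if it is in the first group, and $B\le3/2$ if it is in the second.*

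**Proof:**

Let $\rho=\max_{\rm fast}|v_jr_j|$, for which we have no bound yet. Put

$$\chi=\sqrt{M/N},\qquad g=(\rho+\sqrt\varepsilon)\chi.$$

Fix a block $i$ and write $p=p_i$. On its bulk, the ratios $\lambda=\tilde s_j/s_j$ and $\lambda'=\tilde x_j/x_j$ do not depend on $j$. By (4),

$$\lambda+\lambda'=2\mu/\pi_i,\qquad v_jr_j=\pi_i(\lambda-\lambda')/(2\mu).\tag{17}$$

On its chain,

$$\frac{\tilde s_j}{s_j(p)}=\frac{\mu(1+v_jr_j)}{\pi_ib_j}=1+O(\rho+\sqrt\varepsilon).$$

Pair $\tilde s-s(p)$ with $x(q)$, where $|q-p|\le\chi p$. Such $q$ are in range by (a). Bounding the chain terms by (6), we obtain

$$(\tilde X_i-p^2)+q^2(\tilde T_i-1)-2pq(1-M/N)(\lambda-1)=O(g\chi p^2).$$

Subtract the cases $q=p(1\pm\chi)$ from each other, and then use $q=p$. This gives

$$\tilde T_i-1=(1-M/N)(\lambda-1)+O(g),\qquad\tilde X_i=p^2(\tilde T_i+O(g)).\tag{18}$$

The symmetric relations hold for $\tilde S_i$, $\lambda'$ and $\tilde Y_i$.

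Now $\tilde T_i+\tilde S_i=2+\varepsilon^2-\sigma_if-\tau_if'$. Hence (17) and (18) yield

$$\sigma_if+\tau_if'=2+\varepsilon^2-2\mu/\pi_i+O(g).$$

By (10) and (12), this is system (13) with an error $O(g)$. The matrix of that system is symmetric, with eigenvalues $\varepsilon^2$ and $2\varepsilon+\varepsilon^2$. So $f-\hat f$ and $f'-\hat f'$ are $O(g/\varepsilon^2)$. In view of (14),

$$f/\hat f,\ f'/\hat f'=1+O(\sqrt M\rho)+o(1).\tag{19}$$

Let $R=\sqrt\mu\,\|r\|_\infty$. Fast indices have $v_j^2\le2\mu$, so $\rho\le\sqrt2R$. Both $\hat f\sqrt{\Lambda/k}$ and $\hat f'\sqrt{\Lambda/k'}$ are $\Theta(\varrho)$. Thus (16) and (19) give

$$\sqrt\mu\,|r_j|=O\big(\varrho(1+\sqrt M\rho)\big)\quad\text{for slow }j.$$

Since $\tilde T_i-\tilde S_i=O(\varepsilon(1+|f|+|f'|))$, formulas (17)–(19) give

$$\sqrt\mu\,|r_j|=O(\varepsilon)+\tilde o(1)\rho\quad\text{for bulk }j.$$

By assumption, one of these indices attains $R$. As $\varrho\sqrt M=o(1)$, we get $R\le O(\varrho)+o(1)R$, so $R=O(\varrho)$. This proves 1, and then 2 and 3 follow from (19) and (18).

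It follows that $fz_j/\mu=\Theta(\sqrt n/k)$ and $f'z'_j/\mu=\Theta(l/k')$, which tend to infinity. So within each slow group, $|r_j|$ increases with the weight. By (b), the maxima of $\sqrt\mu\,|r_j|$ over the two groups are

$$\hat f\sqrt{\Lambda/k}\quad\text{and}\quad\hat f'\sqrt{\Lambda/k'},$$

each up to a factor between $1-o(1)$ and $\sqrt2+o(1)$. They are $\Theta(\varrho)$, whereas the bulk values are $O(\varepsilon)=o(\varrho)$. This proves 4. Comparing the two maxima proves 5. □

The next lemma explains why overshooting does not help. Whatever happened during the fast steps, a slow index is selected only when $E$ is well below its permitted size.

**Lemma 5.4.** *If a slow index is selected at a good pair, then $E=o(\varepsilon)$.*

**Proof:**

On block $i$, pair $\tilde x$ with $s-s(p_i)$, which vanishes on the bulk. By (9),

$$\sum_{\text{chain }i}\tilde x_j\big(s_j-s_j(p_i)\big)=\tilde S_i\pi_i\sum_{\text{chain }i}(a_j-1)+(\tilde Y_i-p_i^2\tilde S_i)(T_i-1).$$

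By Lemma 5.3 and $T_i-1=O(\varepsilon/\Lambda)$, the last term is $\tilde o(1)\pi_i$. Moreover,

$$\tilde S_i=1+O(\varepsilon),\qquad\tilde x_js_j=(1+O(\varrho))\pi_i,\qquad s_j(p_i)/s_j=(1+O(n^{-2}))/a_j.$$

Rearranging gives

$$\sum\frac{(a_j-1)^2}{a_j}=O(\varrho)\sum|a_j-1|+\tilde o(1).$$

Hence $\sum(a_j-1)^2=O(M\varrho^2)$. The same holds for the $b_j$.

At the wall $\omega\ge0$, both $\tilde\theta'\omega$ and $\theta'\tilde\omega$ equal $(1+O(\varrho))\mu$. Since $\tilde\theta'=1+\tilde o(1)$, we have $\omega/\pi=1+O(\varrho)$.

To evaluate $\tilde\omega$, sum (4) over the first slow group:

$$(1-\theta')\tilde Z=2k\mu-fZ=\tilde o(1)\Lambda\pi.$$

Also $\tilde X_i=p_i^2(1+\tau_i+\tilde o(1))$. By (8),

$$\tilde\omega=\tilde Z-\sum_i\sigma_i\tilde X_i=(1+O(\varepsilon))\Lambda\pi.$$

Thus $\Lambda\theta'=1+O(\varrho)$. The other wall is symmetric. Altogether $E=O(M\varrho^2)=o(\varepsilon)$. □

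**Lemma 5.5.** *Consider an iteration of SZ($l$) from a good pair. If its index is in the first slow group, then*

$$0\le1-\zeta^+/\zeta=O(\sqrt n/\Lambda^2).$$

*If it is in the second, then $0\le1-\zeta'^+/\zeta'=O(l/\Lambda^2)$.*

**Proof:**

Lemma 5.1 applies to both blocks, and $\vartheta=o(1)$ by Lemma 5.2. The wall scalings do not change, so $|\Delta\omega|+|\Delta\omega'|=O(\Lambda\pi\vartheta)$. It follows that $|\Delta Z|+|\Delta Z'|=O(\Lambda\pi\vartheta)$. Consequently

$$\Delta\zeta/\zeta=O(\vartheta),\qquad\Delta\zeta'/\zeta'=O(\vartheta),\qquad\Delta G/G=O(\varepsilon\vartheta).$$

In (2), the terms belonging to $\theta$ and $\theta'$ contribute $\Omega(\min\{\Lambda\vartheta,\Lambda^2\vartheta^2\})$. The last term of (2) is $O(\Lambda\vartheta^2)$, which is of smaller order. Since $\phi^+\le\phi$,

$$-\alpha v_jr_j=\Omega(\min\{\Lambda\vartheta,\Lambda^2\vartheta^2\}).\tag{20}$$

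Let $j$ be in the first group. Then $-fz_j/\mu\le v_jr_j<0$, and (1) gives $\alpha=-(1+o(1))\Delta\zeta/\zeta_j$. So $\Delta\zeta\le0$, and

$$-\alpha v_jr_j=O(f|\Delta\zeta|/\mu)=O(f\Lambda\vartheta).$$

As $f=o(1)$, comparison with (20) forces $\Lambda\vartheta=O(f)$. Therefore $|\Delta\zeta|/\zeta=O(f/\Lambda)=O(\sqrt n/\Lambda^2)$.

In the second group, $0<v_jr_j\le f'z'_j/\mu$ and $\alpha=(1+o(1))\Delta\zeta'/\zeta'_j$. The same argument applies with $f'=O(l/\Lambda)$. □

**Lemma 5.6.** *An iteration of SZ($l$) from a good pair with $N\hat\pi/2\ge4$ ends at a good pair.*

**Proof:**

By Lemma 5.3, the index is fast or slow. By Lemma 5.2, the new pair is regular and Lemma 4.1 applies to it. Thus $\phi^+\le\Phi^++\varepsilon/2$ will imply $E^+\le\varepsilon$.

A fast step changes no weight. It preserves (a), (b), (c) and the value of $\Phi$, and it does not increase $\phi$. The claim follows in this case.

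Consider a slow step. By Lemma 5.5, $\hat\pi$ does not increase, and $\log\hat\pi$ and $\hat\delta$ change by $O(l/\Lambda^2)$. This preserves (a). The largest weight of one group decreases by a fraction $O(k'l/\Lambda^2)=\tilde o(1)$, which preserves (b).

The numbers $\hat f$ and $\hat f'$ change by $O(l/\Lambda^2)=o(\sqrt n/\Lambda)$. So they stay positive, and $B$ changes by a factor $1+o(1)$. A step in the first group does not increase $\hat\delta$, hence does not increase $B$, and it occurs only when $B\ge2/3$. A step in the second group does not decrease $B$, and it occurs only when $B\le3/2$. This preserves (c).

The same bounds show that $\Phi$ changes by $\tilde o(1)$. By Lemmas 4.1 and 5.4,

$$\phi^+-\Phi^+\le\phi-\Phi+\tilde o(1)=o(\varepsilon).$$

This gives (d). □

We can now state the main result.

**Theorem 5.1.** *Fix $\beta\in(0,1/3]$. Let $n$ be sufficiently large, let $\sqrt n\le l\le n^{1-\beta}$, and let $K$ be an integer with $1\le K\le n^{1/\beta}$. There is a rational linear program with $n$ inequalities, $m=O(\log^5n)$ and input length $O(n^2+K\log^2n)$, together with an interior starting pair satisfying*

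$$\max_jv_j\le n\min_jv_j,\qquad\phi-l\log G=o(n),$$

*from which every run of SZ($l$) needs*

$$\Omega\big(n^{1.5}K/\log^5n\big)$$

*iterations to reduce the duality gap by a factor $2^K$.*

**Proof:**

Take the program of Section 3 and the pair of Lemma 4.2. Only $O(\log^2n)$ coefficients need more than $O(\log n)$ bits, and those need $O(K+\log n)$ bits. This gives the input length. The properties of the starting pair follow from (15) and the sizes of the products listed before it.

At a good pair, $G=(2+o(1))N\hat\pi$ and $\zeta=(1+o(1))\Lambda\hat\pi$. As long as the gap exceeds $2^{-K}$ times its initial value, we therefore have $N\hat\pi/2\ge8-o(1)$. By Lemma 5.6, all iterates are good up to and including the first one that reaches the target gap.

By then, $\log\zeta$ has fallen by at least $K\log2-o(1)$. By Lemma 5.5, one iteration lowers it by at most

$$O(\sqrt n/\Lambda^2)=O(\varepsilon^{-4}n^{-1.5})=O(n^{-1.5}\log^5n).$$

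□

**Corollary 5.1.** *For every sufficiently large $n$ there are a linear program of input length $L$ and a starting pair with $\phi=O(\sqrt nL)$ on which Algorithm 1 of [9], with any step sizes it admits, needs $\Omega(n^{1.5}L/\log^7n)$ iterations to bring the duality gap below 1.*

**Proof:**

Take $\beta=1/3$, $l=\sqrt{2n}$ and $K=n^2$. Then $L=O(K\log^2n)$, and $L=\Omega(K)$ because $\log\gamma_0\ge K/3$. The initial gap is $(1+o(1))2^{K+5}$, so the initial potential is $O(\sqrt nK)$. Apply Theorem 5.1. □

## 6. Concluding Remarks

Up to logarithmic factors, $n^{1.5}L$ is the worst-case iteration count of the Sturm-Zhang algorithm for every admissible step size rule, when the algorithm stops on a small duality gap. Raising the potential parameter as far as $n^{1-\beta}$ does not lower this count. Within that range, a descent method of this kind needs a different index rule, or a restriction on the starting point, to match Mizuno's $O(nL)$ iterations.

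The slow progress persists far beyond any initial centering phase. The centrality term of the starting potential is $o(n)$ for every $K$, whereas the iteration count grows linearly in $K$.

The theorem is asymptotic, and we have not optimized the power of the logarithm. It does not cover $l$ of order $n$ or larger, where the fast entries of $r$ need no longer be small when a slow index is selected. It also leaves open whether the same bound holds for arbitrary steps from a point on the central path. Example 2.1 settles that case only for exact line search with $l=\sqrt{2n}$.
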